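\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{condition}[Theorem]{Condition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\title{A Direct Proof of the Bernstein--von Mises Theorem\\ for X-ray Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the attenuated X-ray transform $I_af$ of a function $f$ on a simple Riemannian manifold $M$ is observed in Gaussian white noise. Monard, Nickl and Paternain obtained a Bernstein--von Mises theorem for smooth linear functionals of $f$. It rests on the bijectivity of $I_a^*I_a:d_M^{-1/2}C^\infty(M)\to C^\infty(M)$, where $d_M$ is the distance to the boundary, which they deduced from the H\"ormander--Grubb theory of transmission operators. We prove both results directly. The inversion uses only the standard pseudo-differential calculus on a closed manifold, the Morse lemma and the factorisation of $1+\sigma^2$ in one variable. The statistical part reduces to dominated convergence for one series. The proof also shows that the inversion theorem, originally stated for every smooth attenuation $a$, is true precisely when $a$ vanishes to infinite order at $\partial M$. An example shows that the Bernstein--von Mises theorem can fail for other $a$.
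\end{abstract}

\section{Introduction}

In tomography one measures integrals of an unknown function $f$ along curves crossing a body $M$. Straight lines in a disk give the Radon transform. A heterogeneous and absorbing medium is described by a Riemannian metric and an attenuation $a\in C^\infty(M)$, and the measured quantity becomes
\begin{equation}\label{Ia}
I_af(x,v)=\int_0^{\tau(x,v)}f(\gamma_{x,v}(t))\exp\Big(\int_0^ta(\gamma_{x,v}(s))\,ds\Big)\,dt .
\end{equation}
Here $\gamma_{x,v}$ is the geodesic entering $M$ at $x$ with velocity $v$, and $\tau(x,v)$ is its length.

Monard, Nickl and Paternain \cite{MNP} studied Bayesian inference on $f$ from noisy values of $I_af$. Their Bernstein--von Mises theorem \cite[Theorem 2.5]{MNP} says that, for a Gaussian prior and smooth $\psi$, the posterior law of $\ip{f,\psi}$ is asymptotically normal with the efficient variance $\|I_a(I_a^*I_a)^{-1}\psi\|^2$. Most of the difficulty lies in their inversion theorem \cite[Theorem 2.2]{MNP}, which identifies the boundary behaviour of $(I_a^*I_a)^{-1}\psi$. They prove it by checking a parity condition on the full symbol of $I_a^*I_a$ and applying a Fredholm theorem of Grubb \cite{G15}. That theorem is in turn built on order-reducing operators, H\"ormander's transmission spaces and the Boutet de Monvel calculus. The survey \cite{M23} follows the same route, and we know of no other proof for general simple manifolds. The statistical argument of \cite{MNP}, extended in \cite{GK20}, uses small ball estimates to localise the posterior and then computes its Laplace transform by a change of measure.

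The purpose of this paper is to prove both theorems without these tools. We solve $I_a^*I_au=\psi$ in $H^{-1/2}$ by the Riesz representation theorem, and show first that $u$ is smooth in the directions tangent to $\partial M$. On such functions the operator acts, to leading order, as $(1-\partial_r^2)^{-1/2}$ in the normal variable $r$. A calculation in one variable then splits off the leading singular term of $u$. An elementary lemma on short geodesics shows that this term has a smooth image, so it can be subtracted and the step repeated. Only the principal symbol is ever needed. For the statistical theorem we diagonalise the prior covariance of $I_af$, which makes the posterior explicit.

Several of these ideas have a history. Proving tangential regularity first is Nirenberg's method \cite{N55}; for pseudo-differential operators it appears in \cite[Section 3]{G15}, following H\"ormander. Boundary expansions by Wiener--Hopf factorisation in anisotropic Sobolev spaces go back to Vishik and Eskin \cite{E81}. The closest work of that kind is by Costabel, Dauge and Duduchava \cite{CDD}, who exclude logarithmic terms by a condition on the symbol. Our lemma on short geodesics is a version of the fold argument of Pestov and Uhlmann \cite{PU}, and Mazzeo and Monard \cite{MM} have already obtained the forward mapping property geometrically. Knapik, van der Vaart and van Zanten \cite{KVV} proved Bernstein--von Mises theorems by conjugacy, for priors that are diagonal in the singular basis of the forward operator.

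One correction to \cite{MNP} is unavoidable. The inversion theorem is stated there for all $a\in C^\infty(M)$, but it holds if and only if $a$ vanishes to infinite order at $\partial M$. This includes $a=0$ and every $a$ supported in the interior. We prove both implications, so our proof covers every case in which that statement is true. We prove the Bernstein--von Mises theorem for every $a$ and $\psi$ such that $(I_a^*I_a)^{-1}\psi$ exists in the sense of \cite{MNP}, and show by example that it cannot hold without restriction. We have not seen this correction in the literature. However, the later paper \cite{MNP21} assumes compact support in a related inversion theorem, and the underlying creation of logarithms by back-projection is described in \cite{MM}.

Section \ref{results} contains the statements. The statistical results are proved in Section \ref{pstat} and the analytic ones in Section \ref{pxray}.

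\section{Main results}\label{results}

\subsection{X-ray transforms and inversion of the information operator}\label{xray}

Throughout, $M$ is a \emph{simple} manifold of dimension $d\ge2$: a compact, non-trapping Riemannian manifold with strictly convex boundary and no conjugate points. We fix $d_M\in C^\infty(M)$, positive in the interior and equal to $\operatorname{dist}(\cdot,\partial M)$ near $\partial M$. Let $SM$ be the unit sphere bundle and $\varphi_t$ the geodesic flow. The set $\partial_+SM$ of inward unit vectors at the boundary carries the measure $d\mu=|\ip{\nu(x),v}|\,dx\,dv$, where $\nu$ is the unit normal. A norm without subscript is that of $L^2_\mu=L^2_\mu(\partial_+SM)$. Brackets $\ip{\cdot,\cdot}$ denote $L^2$ pairings, and adjoints refer to these pairings.

We embed $M$ in a closed Riemannian manifold $S$ of the same dimension, and regard integrable functions on $M$ as functions on $S$ vanishing outside $M$. Write $\|\cdot\|_s$ for the norm of $H^s(S)$, and put $p=2d/(d+1)<2$. By the dual Sobolev embedding,
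\[
d_M^{-1/2}C(M)\subset L^p(M)\subset H^{-1/2}(S).
\]
Let $\mathcal F$ be the closure of $L^p(M)$ in $H^{-1/2}(S)$. The observation is
\begin{equation}\label{model}
Y=I_af+\eps\mathbb W,
\end{equation}
where $\mathbb W$ is white noise on $L^2_\mu$ and $\eps>0$. We call $a$ \emph{flat} if it vanishes to infinite order at $\partial M$.

\begin{Theorem}\label{inv}
Let $a\in C^\infty(M)$ and assume that $I_a$ is injective on $C^\infty(M)$.

a) If $a$ is flat, then $I_a^*I_a:d_M^{-1/2}C^\infty(M)\to C^\infty(M)$ is a bijection. If $a$ is not flat, then $I_a^*I_a(d_M^{-1/2})\notin C^\infty(M)$.

b) For any $a$ there are constants $C,c$, depending on $M$, $d_M$ and $a$, such that
\begin{equation}\label{stab}
C^{-1}\|f\|_{-1/2}\le\|I_af\|\le C\|f\|_{-1/2},\qquad f\in L^p(M),
\end{equation}
and $\|I_a(d_M^{-1/2}h)\|\le c\|h\|_\infty$ for $h\in C(M)$. In particular $I_a$ extends continuously to $\mathcal F$.

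c) For any $a$ and $\psi\in C^\infty(M)$ there is a unique element of $\mathcal F$, denoted $(I_a^*I_a)^{-1}\psi$, whose transform $w=I_a(I_a^*I_a)^{-1}\psi\in L^2_\mu$ satisfies
\begin{equation}\label{rep}
\ip{I_af,w}=\ip{f,\psi},\qquad f\in L^p(M).
\end{equation}
For flat $a$ this is the inverse from a). The Cram\'er--Rao bound for estimating $\ip{f,\psi}$ in the model \eqref{model} is $\eps^2\|w\|^2$.
\end{Theorem}

The bijection in a) is a case of a result about smooth weights. For $\omega\in C^\infty(SM)$ put
\[
I_\omega f(z)=\int_0^{\tau(z)}\omega(\varphi_tz)f(\gamma_z(t))\,dt,\qquad z\in\partial_+SM .
\]

\begin{Theorem}\label{weight}
If $\omega\in C^\infty(SM)$ is positive and $I_\omega$ is injective on $C^\infty(M)$, then $I_\omega^*I_\omega$ is a bijection from $d_M^{-1/2}C^\infty(M)$ onto $C^\infty(M)$.
\end{Theorem}

\begin{Remark}[The role of flatness]\label{flat}
Choose a slightly larger simple manifold $M_1\subset S$ with $M$ in its interior, such that a geodesic of $M_1$ that leaves $M$ does not return. Extend $a$ smoothly to $M_1$. For $z\in SM$ let $\log\omega(z)$ be the integral of $a$ along $\gamma_z$, from its entry into $M_1$ up to time $0$. Then $\omega\in C^\infty(SM)$, and
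\begin{equation}\label{factor}
\tfrac{d}{dt}\,\omega(\varphi_tz)=a(\gamma_z(t))\,\omega(\varphi_tz),\qquad I_\omega f=\omega|_{\partial_+SM}\cdot I_af .
\end{equation}
Theorem \ref{weight} therefore applies to \emph{every} $a$ in Theorem \ref{inv} if attenuation is accumulated from $\partial M_1$. This is the operator to which the extension argument of \cite{MNP} applies. If $a$ is flat we may extend it by zero, and then $I_\omega=I_a$. In general the factor $\omega|_{\partial_+SM}$ changes the boundary behaviour of the information operator.
\end{Remark}

\subsection{Gaussian priors and asymptotic normality of the posterior}\label{bvmsec}

\begin{condition}\label{prior}
The transform $I_a$ is injective on $C^\infty(M)$. The prior $\Pi$ is the law of $d_M^{-1/2}h$, where $h$ is a centred Gaussian random element of $C(M)$ whose reproducing kernel Hilbert space $\HH$ contains $C^\infty(M)$. The data follow \eqref{model} with $f=f_0=d_M^{-1/2}h_0$ for some $h_0\in C(M)$, and have law $P^Y_{f_0}$.
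\end{condition}

The next theorem corresponds to Theorems 2.5 and 2.7 of \cite{MNP}. With $w$ as in \eqref{rep}, put
\begin{equation}\label{centre}
\hat\Psi=\ip{Y,w}=\ip{f_0,\psi}+\eps\ip{\mathbb W,w}.
\end{equation}

\begin{Theorem}\label{main}
Assume Condition \ref{prior}, let $a$ be flat and let $\psi\in C^\infty(M)$. If $f\sim\Pi(\cdot|Y)$, then as $\eps\to0$
\begin{equation}\label{bvm}
\mathcal L\big(\eps^{-1}(\ip{f,\psi}-\hat\Psi)\,\big|\,Y\big)\longrightarrow\mathcal N\big(0,\|I_a(I_a^*I_a)^{-1}\psi\|^2\big)
\end{equation}
in total variation, in $P^Y_{f_0}$-probability. The posterior mean $\bar f$ satisfies $\ip{\bar f,\psi}-\hat\Psi=o_{P^Y_{f_0}}(\eps)$, so that $\eps^{-1}\ip{\bar f-f_0,\psi}$ converges in distribution to the same normal law.

These conclusions hold for arbitrary $a$ if at least one of $(I_a^*I_a)^{-1}\psi$ and $f_0$ lies in $d_M^{-1/2}\HH$.
\end{Theorem}

\begin{Remark}[Comparison with the original statement]\label{compare}
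The noise term of $\hat\Psi$ is printed with a minus sign in \cite{MNP}; formula \eqref{shift} below shows that the plus sign is the correct one. It is also assumed there that the concentration function $\phi$ of the prior at $h_0$ satisfies $\phi(\delta_\eps/2c)\le(\delta_\eps/\eps)^2$ for some $\delta_\eps\to0$ with $\delta_\eps/\eps\to\infty$. We do not use this, and it follows from Condition \ref{prior}. Indeed $\HH$ is dense in $C(M)$ and centred balls have positive prior mass, so $\phi(\delta)<\infty$ for all $\delta>0$, and any sufficiently slow $\delta_\eps$ will do.
\end{Remark}

Some restriction is needed when $a$ is not flat. In the following example $I_a$ is injective by \cite{SaU}, and the prior can be taken to be a Mat\'ern process. By Remark \ref{compare}, all hypotheses of \cite[Theorem 2.5]{MNP} are met.

\begin{Proposition}\label{counter}
Let $M$ be the Euclidean unit disk, $a$ a non-zero constant, $\psi(x)=\int_{S^1}e^{ax\cdot v}dv$ and $\HH=H^{18}(M)$. Then \eqref{bvm} fails for some $h_0\in C(M)$, even in the sense of weak convergence.
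\end{Proposition}

\section{Proofs for Section \ref{bvmsec}}\label{pstat}

\subsection{Proof of Theorem \ref{main}}

If $a$ is flat, then $(I_a^*I_a)^{-1}\psi\in d_M^{-1/2}\HH$ by Theorem \ref{inv}a. It thus suffices to prove the last assertion. We may assume $\psi\ne0$, so that $w\neq0$.

The operator $Ah=I_a(d_M^{-1/2}h)$ is bounded from $C(M)$ to $L^2_\mu$. Let $K$ be its restriction to $\HH$. Under the prior, $Ah$ is a centred Gaussian element of $L^2_\mu$ with trace class covariance $KK^*$. Since $d_M^{-1/2}\HH$ is dense in $L^p(M)$, the closure of the range of $K$ contains $w$ and every $Ah$. Choose an orthonormal basis $(e_j)$ of this closure with $KK^*e_j=\lambda_je_j$, $\lambda_j>0$, and write
\[
\theta_j=\ip{Ah,e_j},\qquad\theta_{0,j}=\ip{Ah_0,e_j},\qquad w_j=\ip{w,e_j},\qquad Y_j=\ip{Y,e_j}.
\]
The $\theta_j$ are independent $\mathcal N(0,\lambda_j)$ variables, $Y_j=\theta_j+\eps\ip{\mathbb W,e_j}$, and the remaining part of $Y$ is independent noise. Given $Y$, the $\theta_j$ are therefore independent and normal, with means $\lambda_jY_j/(\lambda_j+\eps^2)$ and variances $\eps^2\lambda_j/(\lambda_j+\eps^2)$. This also holds $P^Y_{f_0}$-almost surely, because the laws $P_f^Y$ are mutually equivalent.

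By \eqref{rep} we have $\ip{f,\psi}=\sum_jw_j\theta_j$. Put
\[
w_\eps=\sum_j\frac{\lambda_j}{\lambda_j+\eps^2}\,w_je_j ,
\]
so that $w_\eps\to w$ in $L^2_\mu$. The left side of \eqref{bvm} is then exactly $\mathcal N(\Delta_\eps,\ip{w_\eps,w})$, where
\begin{equation}\label{shift}
\Delta_\eps=\frac{\ip{\bar f,\psi}-\hat\Psi}{\eps}=B_\eps(h_0)+\ip{\mathbb W,w_\eps-w},\qquad B_\eps(h_0)=\frac{\ip{Ah_0,w_\eps-w}}{\eps}.
\end{equation}
The variance $\ip{w_\eps,w}$ tends to $\|w\|^2$, and the noise term in \eqref{shift} tends to $0$ in mean square. All the claims follow once we show that $B_\eps(h_0)\to0$. Now
\[
B_\eps(h_0)=-\sum_j\frac{\eps\sqrt{\lambda_j}}{\lambda_j+\eps^2}\cdot\frac{\theta_{0,j}\,w_j}{\sqrt{\lambda_j}} .
\]
The first factor is at most $1/2$ and tends to $0$ for each $j$. The vectors $K^*e_j/\sqrt{\lambda_j}$ are orthonormal in $\HH$, so $(\ip{Kg,e_j}/\sqrt{\lambda_j})_j\in\ell^2$ for every $g\in\HH$. By hypothesis one of $w$ and $Ah_0$ has the form $Kg$. Hence the second factor is absolutely summable, and dominated convergence finishes the proof. \qed

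\subsection{Proof of Proposition \ref{counter}}

This example is not used elsewhere. We first compute $(I_a^*I_a)^{-1}\psi$. Parametrise a chord of length $2\ell$ by $t=x\cdot v\in[-\ell,\ell]$. On it $1-|x|^2=\ell^2-t^2$, and the exponential in \eqref{Ia} equals $e^{a(\ell+t)}$. We use the classical pair of Abel-type kernels
\[
\alpha(m)=\frac{\cosh(a\sqrt m)}{\sqrt m},\qquad\beta(m)=\frac{\cos(a\sqrt m)}{\pi\sqrt m},\qquad m>0 .
\]
Their Laplace transforms are $(\pi/\lambda)^{1/2}e^{a^2/4\lambda}$ and $(\pi\lambda)^{-1/2}e^{-a^2/4\lambda}$, so $\alpha*\beta=1$ on the half-line. For $f=F(1-|x|^2)$, the substitution $m=t^2$ gives $I_af=e^{a\ell}(\alpha*F)(\ell^2)$.

Take $F=\beta+\beta*G'$ with $G(m)=e^{-2a\sqrt m}$. Then $\alpha*F=G$, so $I_af=e^{-a\ell}$ and
\[
I_a^*I_af(x)=\int_{S^1}e^{a(\ell+x\cdot v)}e^{-a\ell}\,dv=\psi(x).
\]
The function $\beta*G'$ is continuous on $[0,1]$ with value $-a$ at $0$, so $\sqrt m\,F(m)=\pi^{-1}-a\sqrt m+o(\sqrt m)$. Consequently $w=Ah_*$, where $h_*=d_M^{1/2}f$ lies in $C(M)$ but not in $C^1(M)$.

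Suppose that \eqref{bvm} holds weakly for every $h_0\in C(M)$. Then $B_\eps(h_0)\to0$ for every $h_0$, by \eqref{shift}. Along $\eps=2^{-n}$, the uniform boundedness principle gives
\[
|\ip{Ag,w_\eps-w}|\le C\eps\|g\|_\infty,\qquad g\in C(M).
\]
Also $w_\eps=Ah_\eps$ with $h_\eps=K^*(KK^*+\eps^2)^{-1}w$, and $\|h_\eps\|_\HH\le\|w\|/(2\eps)$. Take $g=h_\eps-h_{2\eps}$ and put $X=\|g\|_{H^3(M)}$. The last display, at $\eps$ and $2\eps$, gives $\|Ag\|^2\le C\eps X$. By \eqref{stab},
\[
\|g\|^2_{L^2(M)}\le C\ip{d_M^{-1/2}g,g}\le C\|Ag\|X\le C\eps^{1/2}X^{3/2}.
\]
Interpolation now yields $X\le C\|g\|_{L^2(M)}^{5/6}\|g\|_{H^{18}(M)}^{1/6}\le C\eps^{1/24}X^{5/8}$, that is, $X\le C\eps^{1/9}$. So $h_{2^{-n}}$ converges in $H^3(M)\subset C^1(M)$. Since $A$ is injective and $Ah_\eps\to Ah_*$, the limit is $h_*$. This is a contradiction. \qed

\section{Proofs for Section \ref{xray}}\label{pxray}

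\subsection{The extended operator and plan of the proof}

Let $M_1$ be as in Remark \ref{flat}, and fix a non-negative $\kappa\in C_c^\infty(M_1^{\rm int})$ equal to $1$ near $M$. Given positive $\omega_1,\omega_2\in C^\infty(SM)$, extend them to positive smooth functions on $SM_1$ and define $P=P_{\omega_1,\omega_2}$ by
\begin{equation}\label{P}
Pf(x)=\kappa(x)\int_{S_xM_1}\omega_1(x,v)\int\omega_2(\varphi_t(x,v))\,(\kappa f)(\gamma_{x,v}(t))\,dt\,dv .
\end{equation}
The inner integral runs over the whole geodesic in $M_1$. Since $\varphi_t$ preserves volume, $P$ is bounded on $L^1(S)$.

We use one standard fact about the X-ray transform, which is also the starting point of \cite{MNP}: \emph{$P$ is a classical pseudo-differential operator of order $-1$ on $S$, with principal symbol}
\begin{equation}\label{symbol}
\mathfrak p(x,\xi)=2\pi\kappa(x)^2\int_{S_xM_1}(\omega_1\omega_2)(x,v)\,\delta(\xi(v))\,dv .
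\end{equation}
See \cite{SU}, and for two weights \cite[Section 4, (31)--(38) and Lemma 2]{FSU}. This is an interior statement about $M_1$, in which $\partial M$ plays no part. The symbol $\mathfrak p$ is even in $\xi$, and positive for $x$ near $M$.

For $z=(x,v)\in SM$, the geodesic $\gamma_z$ lies in $M$ for $t\in[t_-,t_+]=[-\tau(x,-v),\tau(x,v)]$. Put $z_\pm=\varphi_{t_\pm}z$. Santal\'o's formula
\[
\int_{SM}\Phi\,dx\,dv=\int_{\partial_+SM}\int_0^{\tau(z)}\Phi(\varphi_tz)\,dt\,d\mu(z)
\]
gives $I_\omega^*g(x)=\int_{S_xM}\omega(z)g(z_-)\,dv$. It follows that, for $f\in L^p(M)$,
\begin{equation}\label{restrict}
I_\omega^*I_\omega f=(P_{\omega,\omega}f)|_M,\qquad\|I_\omega f\|^2=\ip{P_{\omega,\omega}f,f}.
\end{equation}
The integrals converge absolutely, because $P|f|\in H^{1/2}(S)\subset L^{p/(p-1)}(S)$. The same computation on $M_1$ shows that $P_{\omega,\omega}$ is symmetric and non-negative on $S$.

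In Section \ref{weak} we find a weak solution of $Pu=\psi$ in $M$ and prove that it is smooth along $\partial M$. In Section \ref{chords} we show that $P$ maps $d_M^{-1/2}C^\infty(M)$ to functions that are smooth on $M$. Section \ref{bdry} combines the two to determine the behaviour of $u$ at the boundary.

\subsection{Weak solutions and tangential smoothness}\label{weak}

Let $H^{-1/2}_M$ be the closed subspace of $H^{-1/2}(S)$ of distributions supported in $M$. Call $u\in H_M^{-1/2}$ \emph{tangentially smooth} if $V^ku\in H^{-1/2}(S)$ for all $k\ge0$ and all smooth vector fields $V$ on $S$ that are tangent to $\partial M$.

\begin{Lemma}\label{exist}
Let $\omega$ be as in Theorem \ref{weight} and $P=P_{\omega,\omega}$.

(i) $\ip{Pu,u}^{1/2}$ is an equivalent norm on $H_M^{-1/2}$.

(ii) For each $\psi\in C^\infty(S)$ there is a tangentially smooth $u\in H^{-1/2}_M$ with $Pu=\psi$ in $M^{\rm int}$.
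\end{Lemma}

\begin{proof}
(i) We use the usual compactness argument, as in \cite{SU,FSU}. Ellipticity near $M$ gives
\[
\|u\|_{-1/2}\le C\big(\|Pu\|_{1/2}+\|u\|_{-1}\big),\qquad u\in H_M^{-1/2}.
\]
If $Pu=0$ on $S$, then $u$ is smooth, so $I_\omega u=0$ by \eqref{restrict}, and $u=0$. By Rellich's theorem the term $\|u\|_{-1}$ can therefore be dropped. The Cauchy--Schwarz inequality for the non-negative form of $P$ gives $|\ip{Pu,g}|^2\le C\ip{Pu,u}\|g\|^2_{-1/2}$ for all $g\in H^{-1/2}(S)$. Hence $\|u\|^2_{-1/2}\le C\|Pu\|_{1/2}^2\le C'\ip{Pu,u}$. The opposite bound holds because $P$ has order $-1$.

(ii) By (i) and the Riesz theorem there is $u\in H_M^{-1/2}$ with $\ip{Pu,g}=\ip{\psi,g}$ for all $g\in H_M^{-1/2}$. In particular $Pu=\psi$ in $M^{\rm int}$.

Let $V$ be tangent to $\partial M$, and let $T_t$ be the pull-back by its flow. These operators preserve $H_M^{-1/2}$, and they are bounded on every $H^s(S)$, locally uniformly in $t$. With $P_t=T_t^*PT_t$ and $u_t=T_{-t}u$ we have
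\begin{equation}\label{moved}
\ip{P_tu_t,g}=\ip{T_t^*\psi,g},\qquad g\in H^{-1/2}_M .
\end{equation}
On smooth functions $\partial_t^kP_t=T_t^*P^{(k)}T_t$, where $P^{(0)}=P$ and
\[
P^{(k+1)}=V^*P^{(k)}+P^{(k)}V=[P^{(k)},V]-(\operatorname{div}V)P^{(k)} .
\]
Every $P^{(k)}$ has order $-1$. By Taylor's formula, $t\mapsto P_t$ is thus smooth in the norm of operators $H^{-1/2}(S)\to H^{1/2}(S)$. So \eqref{moved} is a linear equation for $u_t$ in a Hilbert space, its operator and right side depend smoothly on $t$, and the operator is invertible at $t=0$. Hence $t\mapsto u_t\in H^{-1/2}_M$ is smooth near $0$. Its $k$-th derivative at $0$ is $(-V)^ku$.
\end{proof}

\subsection{Integrals along geodesic chords}\label{chords}

\begin{Lemma}\label{chord}
Let $\Phi\in C^\infty(SM)$. The functions
\[
F(z)=\int_{t_-}^{t_+}\frac{\Phi(\varphi_tz)}{\sqrt{d_M(\gamma_z(t))}}\,dt\qquad\text{and}\qquad\Phi(z_-)+\Phi(z_+)
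\]
extend smoothly from the interior of $SM$ to all of $SM$. If $\Phi>0$, then $F>0$ on $SM$.
\end{Lemma}

\begin{proof}
Extend $\Phi$ smoothly, and extend $d_M$ across $\partial M$ as the signed distance. Put $\rho_z(t)=d_M(\gamma_z(t))$. Strict convexity means that $\rho_z''<0$ wherever $\rho_z=\rho_z'=0$. We work near a fixed $z_0\in SM$.

If $z_0$ is not tangent to $\partial M$, then $t_-<t_+$ are simple zeros of $\rho_z$, with no zero between them. They depend smoothly on $z$, and $\rho_z(t)=(t-t_-)(t_+-t)R(z,t)$ with $R$ smooth and positive. The substitution $2t=t_++t_-+(t_+-t_-)\cos\theta$ turns $F$ into $\int_0^\pi\Phi R^{-1/2}d\theta$, and the claims follow.

If $z_0$ is tangent to $\partial M$, the Morse lemma with parameters gives a smooth change of variable $t=t(z,s)$ near $(z_0,0)$, with $\partial_st>0$, such that $\rho_z(t)=m(z)-s^2$ and $m$ is smooth. For $z\in SM$ near $z_0$ we have $m(z)\ge0$, and the chord is $|s|\le\sqrt{m(z)}$. Put $\Phi_1(z,s)=\Phi(\varphi_{t(z,s)}z)$. Our two functions are the values at $\ell=\sqrt{m(z)}$ of
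\[
\int_0^\pi(\Phi_1\,\partial_st)(z,\ell\cos\theta)\,d\theta\qquad\text{and}\qquad\Phi_1(z,-\ell)+\Phi_1(z,\ell).
\]
Both are smooth in $(z,\ell)$ and even in $\ell$. By Whitney's lemma on even functions they are smooth functions of $(z,\ell^2)$. Positivity is clear from the formula. (For the lemmas of Morse and Whitney see \cite[Appendix C]{H}.)
\end{proof}

Take $\Phi=\omega_2h$ with $h\in C^\infty(M)$, multiply $F$ by $\omega_1$ and integrate over $S_xM$. For every operator of the form \eqref{P} this gives
\begin{equation}\label{forward}
f\in d_M^{-1/2}C^\infty(M)\quad\Longrightarrow\quad(Pf)|_{M^{\rm int}}\in C^\infty(M).
\end{equation}

\subsection{Regularity at the boundary}\label{bdry}

Write points of $\R^d$ as $x=(y,r)\in\R^{d-1}\times\R$, with dual variables $\xi=(\eta,\sigma)$, and let $\ip{\xi}=(1+|\xi|^2)^{1/2}$. Define
\[
\cH^s=\{u:\partial_y^\alpha u\in H^s(\R^d)\text{ for all }\alpha\}=\{u:\ip\eta^n\ip\sigma^s\hat u\in L^2\text{ for all }n\}.
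\]
The two descriptions agree because $\ip\sigma\le\ip\xi\le\ip\eta\ip\sigma$. The first shows that $\cH^s$ is stable under multiplication by $C_c^\infty$ functions. Let $J$ be the Fourier multiplier $\ip\sigma^{-1}$, which acts in the variable $r$ alone. The next lemma reduces our problem to $J$, and the one after it treats $J$.

\begin{Lemma}\label{freeze}
Let $Q$ be a classical pseudo-differential operator of order $-1$ on $\R^d$ with compactly supported kernel. Suppose that its principal symbol satisfies $q_0(x,0,1)=q_0(x,0,-1)=\chi(x)$. Then $Qu-J(\chi u)\in\cH^{s+2}$ for every $u\in\cH^s$.
\end{Lemma}

\begin{proof}
The full symbol $q$ has compact support in $x$, and
\[
\big|\partial_x^\alpha\big(q(x,\eta,\sigma)-\chi(x)\ip\sigma^{-1}\big)\big|\le C_\alpha\ip\eta\ip\sigma^{-2}.
\]
For $|\sigma|\le\ip\eta$ this holds because both terms are $O(\ip\sigma^{-1})$. For $|\sigma|\ge\ip\eta$ it follows from $q=|\sigma|^{-1}q_0(x,\eta/|\sigma|,\pm1)+O(\sigma^{-2})$ and the mean value theorem. We also have $|\ip\sigma^{-1}-\ip{\sigma'}^{-1}|\le C\ip{\sigma'-\sigma}^2\ip\sigma^{-2}$. With $\hat q$ the Fourier transform of $q$ in $x$, the Fourier transform of $Qu-J(\chi u)$ at $\xi'=(\eta',\sigma')$ is
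\[
(2\pi)^{-d}\int\big[\hat q(\xi'-\xi,\xi)-\hat\chi(\xi'-\xi)\ip{\sigma'}^{-1}\big]\,\hat u(\xi)\,d\xi .
\]
By the two estimates, the bracket is $O(\ip{\xi'-\xi}^{-N}\ip\eta\ip\sigma^{-2})$ for every $N$. Multiply by $\ip{\eta'}^n\ip{\sigma'}^{s+2}$, which is at most $C\ip{\xi'-\xi}^{n+|s+2|}\ip\eta^n\ip\sigma^{s+2}$. Young's inequality bounds the $L^2$ norm of the result by $C\|\ip\eta^{n+1}\ip\sigma^s\hat u\|_{L^2}$.
\end{proof}

\begin{Lemma}\label{oneD}
Let $k\ge0$ be an integer, and let $u\in\cH^{k-1/2}$ be supported in $\{r\ge0\}$. Suppose that $Ju=g$ on $\{r>0\}$ for some $g\in\cH^{k+3/2}$. Then, for some $b\in C^\infty(\R^{d-1})$,
\[
u-b(y)\,r_+^{k-1/2}e^{-r}\in\cH^{k+1/2}.
\]
\end{Lemma}

\begin{proof}
For real $\lambda$ let $\Lambda_\pm^\lambda:\cH^s\to\cH^{s-\lambda}$ be the multiplier $(1\pm i\sigma)^\lambda$. Then $J=\Lambda_+^{-1/2}\Lambda_-^{-1/2}$. For $\lambda>0$,
\begin{equation}\label{gamma}
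(1+i\sigma)^{-\lambda}\quad\text{is the Fourier transform of}\quad r_+^{\lambda-1}e^{-r}/\Gamma(\lambda).
\end{equation}
Since $\Lambda_+=1+\partial_r$ is local, it follows that every power of $\Lambda_+$ preserves support in $\{r\ge0\}$. Likewise every power of $\Lambda_-$ preserves support in $\{r\le0\}$. Now consider
\[
\Lambda_+^{k-1/2}u=(1+\partial_r)^k\Lambda_-^{1/2}Ju .
\]
The left side is in $L^2$ and vanishes for $r<0$. For $r>0$ the right side equals $G=(1+\partial_r)^k\Lambda_-^{1/2}g\in\cH^1$. The trace $G(y,0)$ lies in every Sobolev space on $\R^{d-1}$, and
\[
\Lambda_+^{k-1/2}u=1_{r>0}\,G(y,0)e^{-r}+1_{r>0}\big(G-G(y,0)e^{-r}\big).
\]
The last term belongs to $\cH^1$, because the function being cut off has zero trace. Apply $\Lambda_+^{1/2-k}$ and use \eqref{gamma}. This gives the claim with $b=G(\cdot,0)/\Gamma(k+\frac12)$.
\end{proof}

\begin{Proposition}\label{reg}
Let $P$ be any operator of the form \eqref{P}. If $u\in H_M^{-1/2}$ is tangentially smooth and $(Pu)|_{M^{\rm int}}\in C^\infty(M)$, then $u\in d_M^{-1/2}C^\infty(M)$.
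\end{Proposition}

\begin{proof}
By ellipticity $u$ is smooth in $M^{\rm int}$. Around a boundary point take a small chart $U\subset\{\kappa=1\}$ with coordinates $(y,r)$, where $r$ is the signed distance to $\partial M$ and $M\cap U=\{r\ge0\}$. We show by induction on $k\geq0$ that
\begin{equation}\label{induct}
\chi u\in r_+^{-1/2}C_c^\infty(U)+\cH^{k-1/2}\qquad\text{for all }\chi\in C_c^\infty(U).
\end{equation}
Tangential smoothness, applied to cut-offs of the fields $\partial_{y_j}$, gives $\partial_{y_j}^n(\chi u)\in H^{-1/2}$ for all $j$ and $n$. Hence $\chi u\in\cH^{-1/2}$, which settles $k=0$.

Assume \eqref{induct} for $k$. Given $\chi$, choose $\chi_1\in C_c^\infty(U)$ equal to $1$ near $\supp\chi$, and write
\[
\chi_1u=e+u_k,\qquad e\in r_+^{-1/2}C_c^\infty(U),\quad u_k\in\cH^{k-1/2}.
\]
Then $u_k$ has compact support in $U\cap\{r\ge0\}$, and
\[
\chi Pu_k=\chi Pu-\chi P(1-\chi_1)u-\chi Pe .
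\]
On $\{r>0\}$ each term on the right agrees with a function in $C_c^\infty(\R^d)$. For the first this is the hypothesis, for the second it is pseudolocality, and for the third it is \eqref{forward}.

By \eqref{symbol}, $c(x)=\mathfrak p(x,0,1)=\mathfrak p(x,0,-1)$ is positive on $U$. Choose $\chi_2\in C_c^\infty(U)$ equal to $1$ near $\supp\chi\cup\supp u_k$, and apply Lemma \ref{freeze} to $Q=c^{-1}\chi P\chi_2$ and $u_k$. It shows that $J(\chi u_k)$ agrees on $\{r>0\}$ with an element of $\cH^{k+3/2}$. By Lemma \ref{oneD}, $\chi u_k=b(y)r_+^{k-1/2}e^{-r}+u'$ with $u'\in\cH^{k+1/2}$. Therefore
\[
\chi u=\big(\chi e+\chi_1b(y)r_+^{k-1/2}e^{-r}\big)+\chi_1u',
\]
which is \eqref{induct} for $k+1$.

Finally fix $n$, and take $k$ so large that $\cH^{k-1/2}\subset C^n(\R^d)$. The remainder in \eqref{induct} is then a $C^n$ function vanishing for $r\le0$. Its derivatives of order $j\le n$ are $O(r^{n-j})$, so its product with $r^{1/2}$ is again $C^n$. Thus $r^{1/2}\chi u$ is $C^n$ on $\{r\ge0\}$ for every $n$.
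\end{proof}

\subsection{Proof of Theorems \ref{weight} and \ref{inv}}

\begin{proof}[Proof of Theorem \ref{weight}]
By \eqref{restrict} and \eqref{forward}, $I_\omega^*I_\omega$ maps $d_M^{-1/2}C^\infty(M)$ into $C^\infty(M)$. It is injective by \eqref{restrict} and Lemma \ref{exist}(i). Given $\psi\in C^\infty(M)$, extend it smoothly to $S$. The solution $u$ from Lemma \ref{exist}(ii) lies in $d_M^{-1/2}C^\infty(M)$ by Proposition \ref{reg}, and $I_\omega^*I_\omega u=\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{inv}]
Let $\omega$ be the weight from Remark \ref{flat}. By \eqref{factor}, $\|I_af\|$ and $\|I_\omega f\|$ are comparable, so $I_\omega$ is injective on $C^\infty(M)$.

b) The estimate \eqref{stab} follows from \eqref{restrict} and Lemma \ref{exist}(i). The second estimate follows from it, since $\|d_M^{-1/2}h\|_{-1/2}\le C\|d_M^{-1/2}\|_{L^p}\|h\|_\infty$.

c) By b), $\mathcal F$ is a Hilbert space for the inner product $\ip{I_a\cdot,I_a\cdot}$, and $f\mapsto\ip{f,\psi}$ extends continuously to it. The Riesz theorem gives existence and uniqueness in \eqref{rep}. Any solution $u\in L^p(M)$ of $I_a^*I_au=\psi$ has the defining property, so the two meanings of the inverse agree.

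For $0\ne g\in L^2(M)$, the submodel $\theta\mapsto f+\theta g$ of \eqref{model} has Fisher information $\eps^{-2}\|I_ag\|^2$. Its Cram\'er--Rao bound for $\ip{f,\psi}$ is
\[
\eps^2\ip{g,\psi}^2/\|I_ag\|^2=\eps^2\ip{I_ag,w}^2/\|I_ag\|^2 .
\]
Since $w$ lies in the closure of $I_a(L^2(M))$, the supremum over $g$ is $\eps^2\|w\|^2$. The unbiased estimator $\ip{Y,w}$ attains it.

a) For flat $a$ we can take $I_\omega=I_a$, and Theorem \ref{weight} applies.

For the converse let $a$ be arbitrary, and let $F>0$ be the function of Lemma \ref{chord} for $\Phi=\omega$. By \eqref{factor},
\[
I_a^*I_a(d_M^{-1/2})(x)=\int_{S_xM}\omega(z_-)^{-2}\,\omega(z)F(z)\,dv,\qquad z=(x,v),
\]
and integrating the derivative of $\omega^{-2}$ along the chord gives
\[
\omega(z_-)^{-2}=\tfrac12\big(\omega(z_-)^{-2}+\omega(z_+)^{-2}\big)+\int_{t_-}^{t_+}\omega(\varphi_tz)^{-2}\,a(\gamma_z(t))\,dt .
\]
The first term on the right is smooth on $SM$ by Lemma \ref{chord}. Hence
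\[
I_a^*I_a(d_M^{-1/2})-\big(P_{\omega F,\,\omega^{-2}}(1_Ma)\big)\big|_{M^{\rm int}}\in C^\infty(M).
\]
The function $1_Ma$ is tangentially smooth, because $V^k(1_Ma)=1_MV^ka$ when $V$ is tangent to $\partial M$. If $I_a^*I_a(d_M^{-1/2})\in C^\infty(M)$, then Proposition \ref{reg} gives $d_M^{1/2}a\in C^\infty(M)$. Since $a$ is itself smooth, all its Taylor coefficients in the normal variable must vanish at $\partial M$. Thus $a$ is flat.
\end{proof}

\end{document}
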